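# HIGH BREAKDOWN NONLINEAR REGRESSION BY LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least median of squares and least trimmed squares estimators have breakdown points near 1/2 in many nonlinear models. The usual algorithms for them search a number of subsets that is exponential in the number of parameters. We show that for analytic models with a fixed number q of explanatory variables, polynomially many ordinary least squares fits can replace this search. There are three assumptions: the model has a finite index K, which measures its analytic complexity; the sample size is at least a large constant times (K log K)^q; and the uncontaminated design is well spread in a cube. The resulting deterministic estimator minimizes either criterion up to a prescribed tolerance and a factor that does not depend on the responses. For unbounded regression functions, its breakdown function satisfies the same counting bound as that of the exact estimator. At the smallest sample size the factor is exp(O(K log K)). We prove that a factor exp(cK/log K) is unavoidable for procedures that know the model only through a number of least squares fits polynomial in K. We also prove that no such reduction exists for all infinitely differentiable models.

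KEY WORDS: Breakdown function, Computational complexity, Least median of squares estimator, Least trimmed squares estimator, List decoding, Remez inequality.

## 1. INTRODUCTION

This article asks whether a high breakdown fit of a nonlinear model is harder to compute than a least squares fit. Consider the model

$$y_i=h(x_i,\theta_0)+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $x_i\in X=[0,1]^q$ and $\theta_0\in\Theta$. Write $h_\theta=h(\cdot,\theta)$, and let $\chi_n$ denote the sample. Stromberg and Ruppert (1989) define the *breakdown function* $\epsilon_n'(x)$ of an estimator $\hat\theta$ as the smallest $m/n$ for which

$$\sup_{\chi_n^m}\big|h(x,\hat\theta(\chi_n^m))-h(x,\hat\theta(\chi_n))\big|=\sup_\theta\big|h(x,\theta)-h(x,\hat\theta(\chi_n))\big|. \tag{1.2}$$

Here $\chi_n^m$ ranges over the samples obtained by replacing $m$ of the pairs $(x_i,y_i)$. They show that the least median of squares (LMS) and least trimmed squares (LTS) estimators of Rousseeuw (1984) have breakdown near 1/2 in many models. They name computation as a second difficulty and set it aside.

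The standard approach fits the model to subsets of $p$ points, where $p$ is the number of parameters (Rousseeuw and Leroy 1987; Stromberg 1993). There are $\binom np$ such subsets. When half of the data are outliers, about $2^p$ random subsets are needed before one is clean. Exact computation is NP-hard even for linear models of growing dimension (Bernholt 2005).

Faster methods are known in special cases. Kane, Karmalkar, and Price (2017) and Arora et al. (2024) fit polynomials when the outliers occur at random locations, and Chen and De (2019) do so for sparse Fourier sums. Bouland et al. (2021) correct errors in noisy polynomial data using an NP oracle. For sums of $J$ exponentials, the decoder of Kaltofen and Pernet (2014) corrects a worst-case fraction of errors of order at most $1/J$, up to a logarithm. Karmalkar, Klivans, and Kothari (2019) allow a majority of outliers in linear regression, under conditions on the design distribution. We know of no corresponding result for general nonlinear models.

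We give a reduction that applies to every analytic model satisfying one quantitative condition. It uses the model only to evaluate fitted functions and to make least squares fits, and these fits are made to artificial data. The artificial data come from an algebraic hypersurface passed through the residuals. This device is due to Sudan (1997), and Arora and Khot (2003) studied it for noisy real data. Repeated refitting of residuals also appears in Kane et al. (2017). The observation that makes these ideas work for nonlinear models is that the *difference* of two regression functions is locally a polynomial up to a very small *relative* error. That error is small enough to pay for extrapolation from a tiny cube to all of $X$.

Section 2 defines the index of a model. Section 3 gives the reduction; see Theorem 2. Section 4 derives the breakdown properties of the resulting estimators. Section 5 proves a lower bound, and Section 6 gives an example. Proofs are in the Appendix.

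## 2. THE INDEX OF A REGRESSION MODEL

Distances between points are measured in the maximum norm. Fix $0<L\le1$ and $A\ge1$. Let $\Omega$ be the set of points of $\mathbb C^q$ within distance $L$ of $X$. We assume that each $h_\theta$ is real on $X$ and holomorphic in a neighborhood of $\Omega$. For an integer $K\ge2$, put

$$\|u\|=\sup_\Omega|u|,\qquad [u]_z=\max_{|\nu|<K}\frac{|\partial^\nu u(z)|}{\nu!}.$$

The model has *index $K$* if

$$\|u\|\le A^K[u]_z\quad\text{for all } u=h_\theta-h_{\theta'}\text{ and all }z\in X. \tag{2.1}$$

Thus two regression functions that nearly agree to order $K$ at one point nearly agree everywhere. The condition does not depend on the parameterization. It is a form of the Bernstein class condition of Roytwarf and Yomdin (1997). The following theorem collects examples obtained by standard arguments; part (d) uses the method of Françoise and Yomdin (1997).

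**Theorem 1**

*(a) Any family of polynomials of degree less than $K$ has index $K$, with $L=1$ and $A$ depending only on $q$.*

*(b) Any family of real functions $\sum_{j=1}^J\alpha_j\exp(\lambda_j^Tx)$ with $\lambda_j\in\mathbb C^q$ and $\|\lambda_j\|_1\le\Lambda$ has index $2J+\lceil\Lambda\rceil$, with $L=1$ and $A$ depending only on $q$.*

*(c) Let $0<a<b$ and rescale $[a,b]$ to $[0,1]$. The model $\sum_{j=1}^JV_jx/(\kappa_j+x)$ on $[a,b]$, with $V_j\in\mathbb R$ and $\kappa_j\ge0$, has index $2J+1$, with $A$ and $L$ depending only on $a$ and $b$.*

*(d) Let $h(x,\theta)=\phi_0(x,\omega)+\sum_{j=1}^J\alpha_j\phi_j(x,\omega)$, where $\alpha\in\mathbb R^J$, $\omega$ lies in a compact Euclidean set $W$, and the $\phi_j$ are real analytic near $X\times W$. Then the model has finite index for some $A$ and $L$.*

The condition excludes splines. It also excludes exponential and logistic curves whose rates are unrestricted.

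## 3. A REDUCTION TO LEAST SQUARES

A *least squares fit* takes a finite data set and a tolerance $\varepsilon>0$. It returns a $\theta\in\Theta$ whose root residual sum of squares is at most $e^K$ times the infimum, plus $\varepsilon$. An exact fit is therefore more than we need.

The other operations allowed are real arithmetic, comparisons, evaluation of a fitted function, and finding the real roots of a univariate polynomial of bounded degree.

Let $0<\gamma\le1$. A set of observations is *$\gamma$-spread* if it contains at least $\gamma n$ points whose $x$-values lie in $X$ and are at mutual distances at least $\gamma n^{-1/q}$.

**Theorem 2**

*There is a constant $C_0$, depending only on $q,\gamma,A,L$, with the following property. Suppose that the model has index $K$ and that $n\ge C_0(K\log K)^q$. Put*

$$F=\Big(\frac{n}{(K\log K)^q}\Big)^{C_0K\log K}.$$

*Take any sample of size $n$, any starting value in $\Theta$, and any $\tau>0$. Let $\rho$ be the largest absolute residual of the starting value among the observations with $x_i\in X$, and let $N=3+\log^+(\rho/\tau)$.*

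*A deterministic algorithm produces a list $\mathcal L\subset\Theta$ with at most $1+5N/\gamma$ elements such that the following holds. Whenever $\theta_0\in\Theta$, $\sigma\ge0$, and the observations with $|y_i-h(x_i,\theta_0)|\le\sigma$ form a $\gamma$-spread set,*

$$\min_{\theta\in\mathcal L}\|h_\theta-h_{\theta_0}\|\le F\sigma+\tau. \tag{3.1}$$

*The algorithm uses at most $C_0n^3N$ least squares fits, each to at most $n$ points, and $N$ times a polynomial in $n$ other operations.*

Nothing is assumed about the remaining observations, which may be a majority. If the data come from several regression functions, each followed on a $\gamma$-spread set, then one list approximates all of them.

Remark: The constant $C_0$ is very large, so the theorem is a statement about complexity and not a practical recipe. It also does not assert that nonlinear least squares is easy. It says that outliers add only polynomial overhead to that problem.

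## 4. BREAKDOWN PROPERTIES OF THE COMPUTED ESTIMATORS

Let $n_0$ be an integer such that every set of $n_0$ original design points is $\gamma$-spread. For an equally spaced grid filling $X$, we can take $n_0=\lceil\gamma n\rceil$.

For an independent sample from a density bounded by $b$, we can take $n_0=\lceil(\gamma+2b(2\gamma)^q)n\rceil$, except on an event of exponentially small probability. Indeed, a given point has a neighbor closer than $\gamma n^{-1/q}$ with probability at most $b(2\gamma)^q$. Moving one point changes the number of points with such a neighbor by a bounded amount, so the bounded differences inequality applies. For both kinds of design, $n_0/n$ can be made as small as desired by the choice of $\gamma$.

Fix $k$ with $n_0\le k\le n$. Let $R(\theta)$ be the $k$th smallest absolute residual, where observations with $x_i\notin X$ are given infinite residuals. Let $\Phi(\theta)$ be either $R(\theta)$ or the square root of the sum of the $k$ smallest squared residuals. For $k=\lfloor n/2\rfloor+1$ these are the LMS and LTS criteria. With the starting value and $\tau$ held fixed, define

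$$\hat\theta=\arg\min_{\theta\in\mathcal L}\Phi(\theta).$$

Let $p(x)$ be the smallest integer such that, for every set $I$ of $p(x)$ original design points and every finite $c$, the values $h(x,\theta)$ are bounded on $\{\theta:\max_{x_i\in I}|h(x_i,\theta)|\le c\}$. In linear regression with a design in general position, $p(x)\le p$.

**Theorem 3**

*Assume the conditions of Theorem 2, and let $n_0\le k\le n$.*

*(a) For the original design and arbitrary responses,*

$$\Phi(\hat\theta)\le\sqrt n\,\Big\{(F+1)\inf_\theta\Phi(\theta)+\tau\Big\}.$$

*(b) For every $x\in X$ we have $p(x)\le n_0$. If $\sup_\theta|h(x,\theta)|=\infty$, then*

$$\epsilon_n'(x)\ge\frac{\min\{n-k,\;k-p(x)\}+1}{n}. \tag{4.1}$$

*(c) Suppose that $|e_i|\le\sigma$ for all $i$ in (1.1), and that $m\le\min\{n-k,\,k-n_0\}$. Then for every $\chi_n^m$,*

$$\|h_{\hat\theta(\chi_n^m)}-h_{\theta_0}\|\le\sqrt n\,F(F\sigma+\tau). \tag{4.2}$$

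The bound (4.1) is the one that the counting argument of Stromberg and Ruppert (1989, Theorem 3) gives for the exact minimizer of $\Phi$. Suppose that $p(x)\le p$ and that $k=\lfloor(n+p+1)/2\rfloor\ge n_0$. The bound is then at least $(\lfloor(n-p)/2\rfloor+1)/n$, which is the maximal breakdown point of equivariant estimators in linear regression.

Remark: Part (c) also covers bounded regression functions. The left side of (1.2) is at most twice the bound (4.2). The right side is at least half the diameter of the range of $h(x,\cdot)$. Hence there is no breakdown at $x$ when the bound (4.2) is less than a quarter of that diameter. This requires the uncontaminated data to fit very well.

## 5. A LOWER BOUND

We now show that neither analyticity nor a nearly exponential factor can be dispensed with. Consider a procedure that is given a starting curve and learns about the model only through least squares fits. It may choose the data sets and the positive tolerances adaptively. Each fit is within the tolerance of the true infimum and reveals the entire fitted curve. All other computation is free, and randomization is allowed.

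**Theorem 4**

*There is an absolute constant $C$ with the following property. Let $p\ge C$ be a multiple of 4, and let $n\ge K\ge Cp^2$. Take $q=1$, $x_i=(i-\frac12)/n$, $y_i=0$, and $k=\lfloor n/2\rfloor+1$. For every procedure that makes at most $e^{p/20}$ fits, there are a $p$-parameter model consisting of polynomials of degree less than $K$, a starting curve, and a least squares routine such that*

$$\inf_\theta R(\theta)\le\tfrac14e^{-K/(30p)},$$

*while with probability at least 1/2 the procedure fails to return a member of the model with $R<1/4$.*

*If infinitely differentiable curves are allowed in place of polynomials, the same holds with $\inf_\theta R(\theta)=0$.*

Take $p$ proportional to $\log K$. A procedure whose number of fits is polynomial in $K$ must then lose a factor $\exp(cK/\log K)$, for some $c>0$, on some model of index $K$. For $q=1$ and $n$ of order $K\log K$, Theorem 3(a) loses $\exp(O(K\log K))$. The two exponents agree up to logarithmic factors.

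## 6. AN EXAMPLE

Consider the Michaelis–Menten model with $J$ components,

$$h(x,\theta)=\sum_{j=1}^J\frac{V_jx}{\kappa_j+x},\qquad V_j\in\mathbb R,\quad\kappa_j\ge0,$$

observed at $n$ equally spaced points of $[a,b]$, where $a>0$. The parameters are unbounded, and the $\kappa_j$ need not be separated. By Theorem 1(c), the reduction applies with $\gamma=1/4$ once $n$ is a sufficiently large multiple of $J\log(J+1)$.

We can write $h(x,\theta)=xP(x)/W(x)$, where $P$ is a polynomial of degree less than $J$ and

$$W(x)=\prod_j\frac{\kappa_j+x}{\kappa_j+1}.$$

For every $\theta$, $W(x)$ lies between $\min(1,x)^J$ and $\max(1,x)^J$. A bound on $h$ at $J$ design points therefore bounds $P$, so $p(x)\le J$. With $k=\lfloor(n+J+1)/2\rfloor$, Theorem 3 gives

$$\epsilon_n'(x)\ge\frac{\lfloor(n-J)/2\rfloor+1}{n},\qquad a\le x\le b.$$

For $J=1$ and odd $n$, this is the value that Stromberg and Ruppert (1989) found for the exact LMS and LTS estimators. For general $J$ it is obtained from $O(n^3N)$ least squares fits, whereas there are $\binom n{2J}$ elemental subsets.

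## APPENDIX: PROOFS

### Proof of Theorem 1

Let $u$ be a difference of two model functions, and let $z\in X$.

(a) Every point of $\Omega$ is within distance 2 of $z$. Taylor's formula gives $\|u\|\le K^q2^K[u]_z$.

(b) For $\zeta\in\mathbb C^q$ with $\|\zeta\|_\infty\le2$, put $g(t)=u(z+t\zeta)$. Its Taylor coefficients $c_i$ at 0 satisfy $|c_i|\le K^q2^K[u]_z$ for $i<2J$. The function $g$ is annihilated by $\prod_{i=1}^{2J}(\partial_t-\mu_i)$ for some $\mu_i$ with $|\mu_i|\le2\Lambda$. Newton's interpolation formula, applied to $\exp(\partial_t)$, gives

$$g(1)=\sum_{j<2J}\exp[\mu_1,\dots,\mu_{j+1}]\,\Big(\prod_{i\le j}(\partial_t-\mu_i)g\Big)(0).$$

By the Hermite–Genocchi formula, the divided difference has modulus at most $e^{2\Lambda}/j!$. The other factor has modulus at most

$$\sum_{i\le j}\binom ji(2\Lambda)^{j-i}\,i!\,|c_i|\le j!\,e^{2\Lambda}\max_{i<2J}|c_i|.$$

Hence $\|u\|\le2Je^{4\Lambda}K^q2^K[u]_z$, which implies (2.1).

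(c) Work in the original variable, and choose $L$ so that $\operatorname{Re}x\ge a/2$ on $\Omega$. Write $u=P/Q$, where $\deg P\le2J$ and $Q$ is a product of $2J$ factors $(x+\kappa)/(z+\kappa)$ with $\kappa\ge0$. On $\Omega$ we have $|Q|\ge(a/(2b))^{2J}$. The Taylor coefficients of $Q$ at $z$ are at most $C^J$, with $C$ depending only on $a$ and $b$. Since $P=uQ$, those of $P$ are at most $(2J+1)C^J[u]_z$. This gives (2.1).

(d) By homogeneity, it suffices to treat linear combinations $u$ of the $\phi_j(\cdot,\omega)$ and $\phi_j(\cdot,\omega')$ whose coefficient vector has length one. Let $\lambda$ consist of this vector, $\omega$, $\omega'$, and $z$. It ranges over a compact set. Write $u(z+\zeta)=\sum_\nu a_\nu(\lambda)\zeta^\nu$. On a fixed complex neighborhood of that compact set, the $a_\nu$ are holomorphic and satisfy $|a_\nu|\le Cr_0^{-|\nu|}$ for some $r_0\in(0,1)$.

Fix $\lambda_0$. The ring of holomorphic germs at $\lambda_0$ is Noetherian. Hence, for some $K$, the $a_\mu$ with $|\mu|<K$ generate the ideal generated by all the $a_\nu$.

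We use Cartan's theorem on bounded division (Gunning and Rossi 1965, Section II.D). Given generators $g_i$ of an ideal of germs at $\lambda_0$ and a neighborhood $U$, it provides a neighborhood $U'$ and a constant $C'$ with this property: every bounded holomorphic $a$ on $U$ whose germ is in the ideal can be written on $U'$ as $\sum b_ig_i$, with $|b_i|\le C'\sup_U|a|$. Consequently

$$|a_\nu(\lambda)|\le C''r_0^{-|\nu|}\max_{|\mu|<K}|a_\mu(\lambda)|$$

near $\lambda_0$, for all $\nu$. By compactness, one $K$ and one $C''$ serve for every $\lambda$.

Thus $|u|$ is at most a constant times $[u]_z$ on the polydisc of radius $r_0/2$ about $z$. By Cauchy's estimates, $[u]_{z'}$ is at most a constant times $[u]_z$ whenever $z'$ is within $r_0/4$ of $z$. A bounded number of such steps joins any two points of $X$. This proves (2.1) with $L=r_0/2$. □

### Proof of Theorem 2

We use four facts about a real polynomial $P$ of total degree at most $j$, $j\ge1$, on $[0,1]^q$. Write $|P|_*$ for its maximum modulus there.

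1. If $E\subset[0,1]^q$ has volume $v>0$, then $|P|_*\le(4q/v)^j\sup_E|P|$ (Brudnyi and Ganzburg 1973).
2. If $P\ne0$ and $t\le1/j$, the points of the cube within distance $t$ of the real zero set of $P$ have volume at most $C_q\,jt$ (Wongkew 1993).
3. $|\partial^\nu P|_*\le(2j^2)^{|\nu|}|P|_*$ (Markov's inequality).
4. The Taylor coefficients of $P$ at the center are at most $C_q^j|P|_*$. Also, $|P|_*$ is at most $C_q^j$ times the maximum of $|P|$ on the equally spaced product grid with $j+1$ points on each side. Both statements follow from Lagrange interpolation.

**Constants.** Put $\delta=\gamma^3(\gamma/2)^q/32$. The first lemma follows the argument of Yomdin (2011).

**Lemma 1.** *There is an $H\ge1$, depending only on $q$ and $\gamma$, with the following property. Divide the unit cube into $w^q$ equal boxes. If $S$ has points in at least $\delta w^q$ of them and $\deg P\le j$, where $1\le j\le w/H$, then $|P|_*\le2H^j\max_S|P|$.*

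Proof. By homogeneity, suppose that $\max_S|P|\le1$. Apply fact 2 to the nonzero polynomial $P^2-4$. If $H$ is large, the boxes meeting its zero set have total volume at most $\delta/2$. Hence $|P|<2$ throughout boxes of total volume at least $\delta/2$. Fact 1 gives $|P|_*\le2(8q/\delta)^j$. □

Define

$$D=\lceil2(2H)^qq!/\gamma\rceil,\qquad w=\lceil C_1K\log K\rceil,\qquad d=\Big\lfloor\frac w{2H}\Big\rfloor,\qquad s=\Big\lfloor\frac w{2HD}\Big\rfloor,$$

$$\ell=\Big\lfloor\frac{n^{1/q}}{\gamma w}\Big\rfloor+1,\qquad r=1/\ell,\qquad \kappa=3^{-D},\qquad B=\ell^{\kappa s/8}.$$

Below, $C$ denotes constants that depend on $q,\gamma,A,L$ but not on $C_0$ or $C_1$. We first take $C_1$ large, which makes $s/K$ and $s/(K\log w)$ large. We then take $C_0$ large, which makes $\ell$ large. For each of the finitely many constants $C$ that occur, we may therefore assume that

$$s\ge2K,\qquad C\sqrt r\le\tfrac12,\qquad C^s(w^3\ell)^K\le B,\qquad 2B\le\ell^s\le F. \tag{A.1}$$

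**Thinning.** Divide $X$ into $\ell^q$ *cells* of side $r$, and each cell into $w^q$ equal *boxes*. Assign each boundary point to one box. Since

$$n^{1/q}/\gamma<\ell w\le2n^{1/q}/\gamma,$$

the separated points of a $\gamma$-spread set lie in different boxes.

Discard the observations outside $X$, and all observations in boxes that contain more than $2/\gamma$ of them. There are fewer than $\gamma n/2$ such boxes. Hence every $\gamma$-spread set keeps at least $\gamma n/2$ of its points.

Call a set *thick* if it has points in at least $\delta w^q$ boxes of some one cell. Since $\gamma^3n/32\ge\delta(\ell w)^q$, any set that meets at least $\gamma^3n/32$ boxes is thick. In particular, every $\gamma$-spread set is thick, and so is every set of at least $\gamma^2n/16$ retained observations.

Also divide each cell into *patches*, cubes of side $rw^{-3}$. The *grid* of a patch is its equally spaced product grid of $(s+1)^q$ points.

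**Lemma 2.** *Let $u$ be a difference of model functions. If $S$ is a thick set or the grid of a patch, then $\|u\|\le B\max_S|u|$.*

Proof. Let $U$ be the cell or patch concerned, with side $a$ and center $z$. Let $P$ be the Taylor polynomial of $u$ of degree $s$ at $z$. Cauchy's estimates along complex lines through $z$ give

$$\sup_U|u-P|\le(a/L)^s\|u\|. \tag{A.2}$$

By Lemma 1 or fact 4, $\sup_U|P|\le C^s\max_{S\cap U}|P|$. By fact 4, $[u]_z=[P]_z\le C^sa^{-K}\sup_U|P|$. Thus (2.1) gives

$$\|u\|\le C^sa^{-K}\Big\{\max_S|u|+(a/L)^s\|u\|\Big\}.$$

Since $s\ge2K$, the coefficient of $\|u\|$ on the right is at most $(C\sqrt a)^s\le1/2$. Since $1/a\le w^3\ell$, the lemma follows from (A.1). □

**The basic step.** Given $\theta\in\Theta$ and $M>0$, put $v_i=(y_i-h(x_i,\theta))/M$. Carry out the following in each cell.

(i) Find a nonzero real polynomial $Q(x,v)$, of total degree at most $d$ in $x$ and degree at most $D$ in $v$, that vanishes at every retained $(x_i,v_i)$ in the cell. This is a homogeneous linear system with at most $2w^q/\gamma$ equations. It has a nonzero solution because the number of unknowns is

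$$(D+1)\binom{d+q}q\ge\frac{(D+1)w^q}{(2H)^qq!}>\frac{2w^q}\gamma.$$

(ii) Consider each patch, with center $z$, each $j\in\{0,\dots,D-1\}$, and each simple real root $v_0$ of $\partial_v^jQ(z,\cdot)$. There is a unique power series $\varphi$ about $z$ with $\varphi(z)=v_0$ and $\partial_v^jQ(x,\varphi(x))=0$. Compute its Taylor polynomial $\hat P$ of degree $s$ by equating coefficients one degree at a time.

(iii) Make a least squares fit, with tolerance $MB^{-7}$, to the values of $h_\theta+M\hat P$ on the grid of the patch. Call the result a *candidate*.

The step makes at most $\ell^qw^{3q}D^2\le Cn^3$ fits. All of its other work is polynomial in $n$.

For the rest of the proof, let $(\theta_0,\sigma)$ be as in the theorem. Call a retained observation *good* if $|y_i-h(x_i,\theta_0)|\le\sigma$. There are at least $\gamma n/2$ good observations, so they form a thick set.

**Lemma 3.** *If $\|h_{\theta_0}-h_\theta\|\le M$ and $\sigma\le r^sM$, then some candidate $\theta'$ satisfies $\|h_{\theta_0}-h_{\theta'}\|\le MB^{-5}$.*

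Proof. Choose a cell in which the good observations meet at least $\delta w^q$ boxes, and rescale it to the unit cube. Put $u=(h_{\theta_0}-h_\theta)/M$, and let $P$ be its Taylor polynomial of degree $s$ at the center. By (A.2), $|u-P|\le(r/L)^s$ on the cell. At the good observations in the cell,

$$|v_i-P(x_i)|\le\eta:=2(r/L)^s\le1.$$

Expand

$$Q(x,P(x)+\xi)=\sum_{i=0}^Da_i(x)\xi^i.$$

Each $a_i$ has degree at most $d+Ds\le w/H$, and they are not all zero. Multiplying $Q$ by a nonzero constant does not change the step, so we may assume that $\max_i|a_i|_*=1$.

Since $Q$ vanishes at the observations, $|a_0|\le D\eta$ at every good observation in the cell. Lemma 1 and (A.1) now give

$$|a_0|_*\le2H^{w/H}D\eta\le(Cr)^s\le\omega:=r^{s/2}.$$

Put $\omega_i=\omega^{3^{-i}}$, which is less than 1. Let $j\ge0$ be the first index with $|a_{j+1}|_*>\omega_{j+1}$. It exists and is less than $D$, because some $a_i$ with $i\ge1$ has maximum modulus 1. Writing $\beta=\omega_{j+1}$, we have

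$$|a_j|_*\le\beta^3,\qquad|a_{j+1}|_*>\beta,\qquad\beta^2\le r^{\kappa s}=B^{-8}. \tag{A.3}$$

Let $x^*$ maximize $|a_{j+1}|$ on the cell, and let $U$ be a patch containing $x^*$. Let $\Delta$ be the complex polydisc of radius $w^{-3}$ about the center $z$ of $U$. By fact 3 and Taylor's formula, for every $i$ and every $x\in\Delta$,

$$|a_i(x)-a_i(x^*)|\le(e^{4q/w}-1)|a_i|_*\le\tfrac12|a_i|_*.$$

Therefore, throughout $\Delta$, we have $|a_j|\le2\beta^3$, $|a_{j+1}|\ge\beta/2$, and $|a_i|\le2$ for all $i$. Now

$$\frac1{j!}\,\partial_v^jQ(x,P(x)+\xi)=a_j(x)+(j+1)a_{j+1}(x)\xi+\sum_{i\ge j+2}\binom ija_i(x)\xi^{i-j}.$$

On the circle $|\xi|=8\beta^2$, the linear term has modulus at least $4\beta^3$. The other terms together have modulus at most $2\beta^3+C\beta^4<4\beta^3$. By Rouché's theorem there is exactly one root $\xi(x)$ inside the circle, and it is simple. It is holomorphic on $\Delta$ by the implicit function theorem. By uniqueness it is real for real $x$.

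It follows that $\varphi=P+\xi$ is one of the power series considered in (ii). Since $\deg P\le s$, the difference $\hat P-P$ is the Taylor polynomial of $\xi$ of degree $s$. The patch lies in the polydisc about $z$ of half the radius of $\Delta$, so Cauchy's estimates give $|\hat P-P|\le2^{q+3}\beta^2$ on $U$. By (A.1) and (A.3),

$$|\hat P-u|\le2^{q+3}B^{-8}+(r/L)^s\le B^{-7}\quad\text{on }U.$$

The artificial data in (iii) are thus within $MB^{-7}$ of $h_{\theta_0}$. On the grid, the resulting candidate satisfies

$$|h_{\theta'}-h_{\theta_0}|\le\{e^K(s+1)^{q/2}+2\}MB^{-7}\le MB^{-6}.$$

Lemma 2 completes the proof. □

**Iteration.** Let $\mathcal L_0$ contain only the starting value, and put $M_i=2B^{1-i}\rho$. While $M_i>\tau$, form $\mathcal L_{i+1}$ as follows.

Apply the basic step with $M=M_i$ to every member of $\mathcal L_i$. For each candidate $\theta'$, let $S(\theta')$ be the set of retained observations whose absolute residuals are at most $2M_iB^{-5}$. Delete the candidates with $|S(\theta')|<\gamma n/2$. From the rest, greedily select a maximal family whose sets $S(\theta')$ have pairwise intersections smaller than $\gamma^2n/16$. This family is $\mathcal L_{i+1}$.

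The output $\mathcal L$ is the union of all the $\mathcal L_i$. Since $B\ge e$, there are at most $N$ rounds.

Each $\mathcal L_{i+1}$ has fewer than $J=\lceil4/\gamma\rceil\le5/\gamma$ members. Otherwise, the union of $J$ of the selected sets would contain at least

$$J\gamma n/2-J^2\gamma^2n/32\ge2n-25n/32>n$$

observations. This proves the stated bounds on the size of the list and on the work.

It remains to prove (3.1). By Lemma 2, applied to the good observations, the starting curve is within $B(\rho+\sigma)$ of $h_{\theta_0}$ in the norm $\|\cdot\|$. If $\sigma>\rho$, this is at most $F\sigma$ and we are done. Otherwise it is at most $M_0$.

Suppose that $\mathcal L_i$ has a member within $M_i$ of $h_{\theta_0}$, that $M_i>\tau$, and that $\sigma\le r^sM_i$. Let $\theta'$ be the candidate supplied by Lemma 3. Since $r^s\le B^{-5}$, the set $S(\theta')$ contains all the good observations, so $\theta'$ is not deleted. By maximality, some $\theta''\in\mathcal L_{i+1}$, possibly $\theta'$ itself, has $|S(\theta')\cap S(\theta'')|\ge\gamma^2n/16$. This intersection is thick, and $|h_{\theta'}-h_{\theta''}|\le4M_iB^{-5}$ on it. Lemma 2 gives

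$$\|h_{\theta''}-h_{\theta_0}\|\le4M_iB^{-4}+M_iB^{-5}\le M_{i+1}.$$

The induction continues until the first $i$ for which $M_i\le\tau$ or $M_i<\ell^s\sigma$. For that $i$, some member of $\mathcal L_i$ is within $M_i\le F\sigma+\tau$ of $h_{\theta_0}$. □

### Proof of Theorem 3

Both criteria satisfy $R\le\Phi\le\sqrt n\,R$. Suppose that the sample contains $k$ observations, at original design points, whose residuals from some $\theta_0$ are at most $\sigma$ in absolute value. These observations are $\gamma$-spread. By Theorem 2, some $\theta\in\mathcal L$ has $R(\theta)\le(F+1)\sigma+\tau$. Therefore

$$R(\hat\theta)\le\Phi(\hat\theta)\le b_0:=\sqrt n\,\{(F+1)\sigma+\tau\}. \tag{A.4}$$

For (a), take any $\theta_0$ and put $\sigma=R(\theta_0)\le\Phi(\theta_0)$.

For (b), fix $\theta_0$. Any $n_0$ original design points form a thick set, so Lemma 2 applied to $h_\theta-h_{\theta_0}$ shows that $p(x)\le n_0$. Let $\sigma$ be the largest absolute residual of $\theta_0$ in $\chi_n$. If $m\le n-k$, then (A.4) holds for every $\chi_n^m$, with the same $b_0$. At least $k-m$ original observations then satisfy $|h(x_i,\hat\theta)|\le|y_i|+b_0$. If also $k-m\ge p(x)$, the definition of $p(x)$ bounds $h(x,\hat\theta)$ uniformly, since there are only finitely many subsets of the design. The left side of (1.2) is then finite and the right side is infinite. This proves (4.1).

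For (c), the same argument gives $|h_{\hat\theta}-h_{\theta_0}|\le b_0+\sigma$ at $k-m\ge n_0$ original design points. By Lemma 2 and (A.1),

$$\|h_{\hat\theta}-h_{\theta_0}\|\le\tfrac12F(b_0+\sigma)\le\sqrt n\,F(F\sigma+\tau).\qquad\square$$

### Proof of Theorem 4

**The model.** Divide $[0,1]$ into $p$ equal blocks, with centers $c_b$ and half-length $a=1/(2p)$. The *core* of block $b$ is $\{x:|x-c_b|\le0.9a\}$. Since $n\ge10p$, any $3p/4$ cores contain at least $0.6n$ design points.

Let $j=\lfloor(K-1)/2\rfloor$ and $\varepsilon=2e^{-j/(5p)}$. With $T_j$ the Chebyshev polynomial, put

$$\phi_b(x)=\varepsilon\,T_j\big(1+a^2-(x-c_b)^2\big).$$

This polynomial has degree less than $K$. On $[0,1]$ outside block $b$, we have $|\phi_b|\le\varepsilon$. On the core of block $b$, the argument of $T_j$ is at least $1+0.19a^2$, whose inverse hyperbolic cosine is at least $0.4a$. Hence $\phi_b\ge1$ there. Since $K\ge Cp^2$ with $C$ large,

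$$p^2\varepsilon\le\tfrac12,\qquad p2^p\varepsilon\le\tfrac14e^{-K/(30p)}.$$

Let $V$ be the span of the $\phi_b$, and let $\mathcal D=\{v\in V:R(v)\ge1/4\}$. Choose a set $I$ of $p/4$ blocks uniformly at random. Put $f=\sum_{b\in I}\xi_b\phi_b$, where the $\xi_b$ are independent and uniform on $[0,2^p]$.

The model is $\mathcal D\cup\{f\}$, and the starting curve is $\sum_b\phi_b\in\mathcal D$. On the cores outside $I$ we have $|f|\le p2^p\varepsilon$. This gives the stated bound on $\inf R$.

**One fit.** Fix a data set independently of $f$. We bound the probability that the residual sum of squares of $f$ is below the infimum over $\mathcal D$.

Let $|v|_2$ be the Euclidean length of the vector of values of $v$ at the $x$-values of this data set. Let $v^*$ be a least squares solution in $V$. The residual sum of squares of any $v\in V$ exceeds that of $v^*$ by $|v-v^*|_2^2$.

Regard the $\phi_b$ as vectors in this Euclidean space, and first suppose that their rank exceeds $p/4$. Choose a set $S$ of $p/4$ indices whose vectors span maximal volume, and put $\lambda=\min_{i\in S}|\phi_i|_2>0$. Exchanging one index cannot increase the volume. Hence, for $b\notin S$, the projection of $\phi_b$ on the span of the chosen vectors has coefficients of modulus at most 1, and the remainder has length at most $\lambda$.

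Summing these remainders gives a function $\psi\in V$ with $|\psi|_2\le p\lambda$. Its coefficients equal 1 outside $S$ and have modulus at most $p$ on $S$. Therefore $\psi\ge1-p^2\varepsilon\ge1/2$ on the cores outside $S$.

At each design point in those cores, the inequality $|v^*+t\psi|<1/4$ holds for at most one integer $t$. For some $t\in\{0,\dots,9\}$ it therefore fails at $0.54n$ or more design points. Then $v^*+t\psi\in\mathcal D$, and its distance from $v^*$ is at most $9p\lambda$.

If the rank is at most $p/4$, use instead a basis $S$ of maximal volume. The same construction gives $|\psi|_2=0$, so $\mathcal D$ contains a least squares solution over $V$ and $f$ cannot do better.

In the first case, $f$ can do better only if $|f-v^*|_2<9p\lambda$. The probability that $I$ misses $S$ is at most $(3/4)^{p/4}$. Otherwise, take $b\in I\cap S$ and condition on $I$ and on all the other coefficients. Since $|\phi_b|_2\ge\lambda$, the inequality confines $\xi_b$ to an interval of length at most $18p$. For large $p$, the probability that $f$ does better is thus at most

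$$(3/4)^{p/4}+18p\,2^{-p}\le e^{-p/15}.$$

**Many fits.** Fix a least squares routine for $\mathcal D$. Let the routine for $\mathcal D\cup\{f\}$ give the same answer, except that it returns $f$ when $f$ is strictly better than the infimum over $\mathcal D$.

Run the procedure with the routine for $\mathcal D$. Its requests and its output are independent of $f$. With probability at least $1-e^{p/20-p/15}\ge1/2$, the routine for $\mathcal D\cup\{f\}$ answers every one of these requests in the same way, so the output is the same. This output equals $f$ with probability zero, and $f$ is the only member of the model with $R<1/4$. Averaging over $f$ gives a fixed model on which the procedure fails with probability at least 1/2.

For the last assertion, let each $\phi_b$ be an infinitely differentiable function that equals 1 on its core and vanishes outside its block. The proof then applies with $\varepsilon=0$, and $R(f)=0$. □
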